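# Linear convergence of three-step iterations under an error bound: a cube root law and a universal rate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** The three-step mean value scheme applies $T^n$ at its $n$th step. We ask how its speed depends on the constant $\kappa$ in the error bound $\operatorname{dist}(x,F(T))\le\kappa\|x-Tx\|$. For nonexpansive $T$ in a uniformly convex space, under the usual control conditions, the error is $O(\exp(-cn\,\delta_X(c\kappa^{-1/3})))$, where $\delta_X$ is the modulus of convexity. In Hilbert spaces the exponent is of order $\kappa^{-2/3}$, against $\kappa^{-2}$ for Mann's iteration. This order is optimal. For small outer step sizes it remains optimal, up to a logarithmic factor, for the asymptotic rate of a single mapping. A version holds for continuous total asymptotically nonexpansive mappings with a linearly bounded gauge, geometrically small additive errors and an error bound along orbits. Finally, suppose that the parameters are constant, the convergence is linear, and $T$ has a compact power bounded derivative at the limit, with remainder $o(r/\log(1/r))$. Then the rate is bounded by an explicit number depending on the parameters alone.

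**KEYWORDS:** three-step mean value iterative scheme, total asymptotically nonexpansive mapping, error bound, modulus of convexity, cyclic resultant

## INTRODUCTION

Three-step schemes go back to Glowinski and Le Tallec [1] and Noor [2]. The usual argument in their favour is that they are faster in practice than schemes with fewer steps. To treat asymptotically nonexpansive mappings, Schu [3] used $T^n$ in the $n$th step of Mann's iteration. Xu and Noor [4], Suantai [5], and Nilsrakoo and Saejung [6] developed three-step versions. Zuo [7] studied the last of these for total asymptotically nonexpansive mappings. It reads as follows.

**Algorithm 1** Let $C$ be a nonempty closed convex subset of a real Banach space $X$, let $T:C\to C$ and let $x_1\in C$. Put

$$
\begin{aligned}
z_n&=(1-a_n)x_n+a_nT^nx_n,\\
y_n&=(1-b_n-c_n)x_n+c_nT^nx_n+b_nT^nz_n,\\
x_{n+1}&=(1-\alpha_n-\beta_n-\gamma_n)x_n+\gamma_nT^nx_n+\beta_nT^nz_n+\alpha_nT^ny_n,
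\end{aligned}\tag{1}
$$

where all the coefficients are nonnegative.

The convergence theorems in [3–7] give no rates. Rates of metastability for Schu's iteration were obtained in [8, 9]. Let $F$ be the fixed point set of $T$ and write $d(x)=\operatorname{dist}(x,F)$. We ask how fast (1) converges when, for some $\kappa\ge1$,

$$d(x)\le\kappa\|x-Tx\|\qquad\text{for all }x\in C.\tag{2}$$

This is the linear case of a condition of Senter and Dotson [10], and it is the standard hypothesis for linear convergence [11, 12]. For Mann's iteration in a Hilbert space it gives the factor $1-c\kappa^{-2}$ per step, and rotations show that this cannot be improved. For (1) with nonexpansive $T$, a quantitative reading of Lemmas 5 and 6 of [7] gives the factor $1-c\,\delta_X(c/\kappa)$, which is of the same order in Hilbert spaces. We know of no better estimate in the literature.

Our purpose is to show that the powers $T^n$ do much more. For nonexpansive mappings in uniformly convex spaces, $\kappa$ can be replaced by $\kappa^{1/3}$ (Theorem 2). We derive this together with a result for total asymptotically nonexpansive mappings (Theorem 1). In Hilbert spaces the cube root is optimal (Remark 2 and Theorem 3). For constant parameters and sufficiently smooth compact mappings, $\kappa$ disappears from the asymptotic rate altogether (Theorem 4). Measured by that rate, the best three-step scheme beats every two-step scheme, even per application of $T^n$ (Corollary 1).

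Comparing averaged iterates with an orbit is the idea of the nonlinear Chernoff lemma [13], and random walks were used for Mann's iteration in [14]. The new ingredient is Lemma 3, which steers such a walk to an exact target. Its successive corrections resemble couplings of the Kolmogorov diffusion [15]. Theorem 4 combines a perturbation argument of Perron type [16] with products like those studied by Sudler [17].

## PRELIMINARIES

We assume throughout that $F\neq\emptyset$ and $\dim X\ge2$. We write $B(p,r)$ for a closed ball and put $\eta_n=\|x_n-T^nx_n\|$. The modulus of convexity is

$$\delta_X(t)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|,\|y\|\le1,\ \|x-y\|\ge t\}.$$

Nordlander's theorem [18] gives $\delta_X(t)\le1-\sqrt{1-t^2/4}\le t^2/4$. In a Hilbert space, $\delta_X(t)\ge t^2/8$.

**Definition 1** (Ref. 19) $T$ is *total asymptotically nonexpansive* if

$$\|T^nx-T^ny\|\le\|x-y\|+\nu_n\zeta(\|x-y\|)+\mu_n\qquad(x,y\in C,\ n\ge1),$$

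where the nonnegative sequences $\{\mu_n\}$ and $\{\nu_n\}$ tend to $0$, and the gauge $\zeta$ is continuous and strictly increasing with $\zeta(0)=0$.

**Remark 1** As in [7], we always assume that $\zeta(r)\le M^*r$. After rescaling $\nu_n$ and passing to tail suprema, we may then suppose that

$$\|T^nx-T^ny\|\le(1+\nu_n)\|x-y\|+\mu_n,\qquad \nu_n\downarrow0,\quad\mu_n\downarrow0.\tag{3}$$

This does not change $\limsup_n\mu_n^{1/n}$ when that number is less than $1$.

**Definition 2** Let $K\ge1$ and let $H$ be a positive integer. $T$ satisfies the *$(K,H)$-error bound* if

$$d(x)\le K\max_{1\le i\le H}\|x-T^ix\|\qquad\text{for all }x\in C.\tag{4}$$

**Definition 3** Let $0<\tau<1$. An index $n$ is *$\tau$-admissible* if all the numbers in at least one of the following lists are at least $\tau$:

- (C1) $\gamma_n,\ 1-\alpha_n-\beta_n-\gamma_n$;
- (C2) $\alpha_n,\ \beta_n,\ 1-\alpha_n-\beta_n-\gamma_n,\ 1-c_n$;
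- (C3) $\alpha_n,\ b_n,\ 1-b_n-c_n,\ 1-a_n$;
- (C4) $\alpha_n,\ c_n,\ 1-b_n-c_n$;
- (C5) $\beta_n,\ a_n,\ 1-a_n$.

The list (C1) covers Schu's iteration. Each of the four control conditions in [7, Lemma 6] makes all large $n$ $\tau$-admissible for some $\tau$, through one of (C2)–(C5).

**Definition 4** The *symbol* $P_n(w)=\sum_{k=0}^3\pi_{n,k}w^k$ is the value of $x_{n+1}$ when $x_n=1$ and $T^n$ is replaced in (1) by multiplication by $w\in\mathbb C$. Its coefficients are nonnegative and sum to $1$. For such a polynomial $P$, put

$$\rho_q(P)=\prod_{w^q=1}|P(w)|^{1/q},\qquad\rho(P)=\sup_{q\ge2}\rho_q(P).$$

## MAIN RESULTS

**Lemma 1** *If $T$ is nonexpansive and satisfies (2), then it satisfies (4) with $K=8$ and $H=\lceil\kappa\rceil+1$.*

*Proof:* Fix $x\in C$ and put $r=\max_{i\le H}\|x-T^ix\|$. By the contraction principle, there is $v\in C$ with $v=H^{-1}x+(1-H^{-1})Tv$. The numbers $g_i=\|v-T^ix\|$ satisfy $g_i\le r/H+(1-H^{-1})g_{i-1}$ for $1\le i\le H$. Hence $g_H\le r+g_0/2$. Since $g_0\le g_H+r$, we get $\|v-x\|=g_0\le4r$. Also $\|v-Tv\|=g_0/(H-1)\le4r/\kappa$. Thus $d(x)\le4r+d(v)\le8r$. □

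**Lemma 2** *Let $p\in F$, $r>0$ and $\varepsilon\ge0$, and put $\sigma=\|x_n-p\|$. Suppose that $\sigma+3\varepsilon\le2r$ and*

$$\|T^nv-T^nv'\|\le\|v-v'\|+\varepsilon\qquad\text{for }v,v'\in C\cap B(p,2r).\tag{5}$$

*Then all the points in the $n$th step of (1) lie in $B(p,\sigma+3\varepsilon)$. Suppose also that $n$ is $\tau$-admissible, and that $\eta_n>\theta r$ and $\varepsilon\le\tau\theta r/2$ for some $\theta>0$. Then*

$$\|x_{n+1}-p\|\le\big(1-2\tau^2\delta_X(\tau\theta/8)\big)\sigma+4\varepsilon.$$

*Proof:* The first claim follows by applying (5) three times. For the second, write $S=T^n$ and drop the index $n$. By (5),

$$(1-a)\eta\le\|x-Sz\|+\varepsilon,\qquad(1-c)\eta\le\|x-Sy\|+\|x-Sz\|+\varepsilon.$$

So one of the three convex combinations in (1) contains two points, each of weight at least $\tau$, at distance at least $(\tau\eta-\varepsilon)/2\ge\tau\theta r/4$. The pair is

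- $x,Sx$ in $x_{n+1}$, $y$ or $z$, under (C1), (C4) or (C5) respectively;
- $x,Sy$ or $x,Sz$ in $x_{n+1}$, under (C2);
- $x,Sz$ in $y$, under (C3).

Put $\sigma'=\sigma+3\varepsilon\le2r$ and $\delta=\delta_X(\tau\theta/8)$. That combination lies in $B(p,(1-2\tau\delta)\sigma')$. If it is $y$ or $z$, then its image under $S$ has weight at least $\tau$ in $x_{n+1}$. In every case $\|x_{n+1}-p\|\le(1-2\tau^2\delta)\sigma'+\varepsilon$. □

The next lemma is the source of the cube root. At a cost of order $\sqrt m$, it controls $m^{3/2}$ consecutive indices.

**Lemma 3** *Let $N,\ell\ge1$ be integers and put $m=2^\ell$. Let $\xi_0,\dots,\xi_{m-1}$ be independent random variables with values in $\{0,1,2,3\}$, and let $t_i\in[2^i,2^{i+1})$ be integers for $0\le i<\ell$. Let $\varepsilon',\eta'\ge0$. Suppose that $f_0,\dots,f_m:\mathbb Z\to[0,R]$ satisfy $f_0(0)=0$ and, for all $j\in\mathbb Z$,*

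$$f_{t+1}(j)\le\mathbb E f_t\big(j-(N+t)\xi_t\big)+\varepsilon'\qquad(0\le t<m),\tag{6}$$

$$f_t(j)\le f_t(j-N-t)+\eta'\qquad(t=0,t_0,\dots,t_{\ell-1}).\tag{7}$$

*Then for every $\Lambda\ge1$ there is an integer $j_0\ge N$ such that*

$$f_m(j)\le m\varepsilon'+43\Lambda\sqrt m\,\eta'+119R/\Lambda^2\qquad\text{for }j_0\le j\le j_0+m^{3/2}.$$

*Proof:* Put $t_\ell=m$ and

$$\Xi_i=\sum_{t_i\le t<t_{i+1}}t(\xi_t-\mathbb E\xi_t),\qquad g_i=\Lambda m^{1/4}2^{5i/4},\qquad G_i=\sum_{k<i}g_k.$$

Since $\operatorname{Var}\xi_t\le9/4$, we have $\operatorname{Var}\Xi_i\le48\cdot8^i$. Let $\Omega$ be the event that $|\Xi_i|\le g_i$ for all $i<\ell$ and $|\sum_t(\xi_t-\mathbb E\xi_t)|\le\Lambda\sqrt m$. By Chebyshev's inequality,

$$\mathbb P(\Omega^c)\le\frac{48}{\Lambda^2\sqrt m}\sum_{i<\ell}2^{i/2}+\frac9{4\Lambda^2}\le\frac{119}{\Lambda^2}.$$

We let a particle descend from level $m$ to level $0$. Its state is a pair of integers $(s,l)$, which represents the index $sN+l$. Passing from level $t+1$ to level $t$ subtracts $\xi_t(1,t)$ from the state. A *push* at level $t$ subtracts $(1,t)$. The *excess* at level $t$ is

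$$Z=l-\sum_{k<t}k\,\mathbb E\xi_k.$$

Thus the descent from $t_{i+1}$ to $t_i$ changes $Z$ by $-\Xi_i$, and a push at $t_i$ changes it by $-t_i$. Put

$$s_0=\Big\lceil\sum_t\mathbb E\xi_t+21\Lambda\sqrt m\Big\rceil,\qquad j_0=s_0N+\Big\lceil\sum_tt\,\mathbb E\xi_t+G_\ell\Big\rceil.$$

Given $j\in[j_0,j_0+m^{3/2}]$, start the particle at $(s_0,j-s_0N)$. Initially $G_\ell\le Z\le G_\ell+m^{3/2}+1$.

At level $t_i$, if $|\Xi_k|\le g_k$ for all $k\ge i$, push until $Z\in[G_i,G_i+t_i)$. This is possible because $Z\ge G_{i+1}-g_i=G_i$ on arrival. Make no other pushes. Since $t_{i+1}\le4t_i$ and $t_{\ell-1}\ge m/2$, the total number of pushes is at most

$$\sum_{i<\ell}\frac{2g_i}{2^i}+4\ell+\frac{2(m^{3/2}+1)}m\le20\Lambda\sqrt m.$$

The state on leaving level $t+1$ depends only on $\xi_{t+1},\dots,\xi_{m-1}$. Hence (6) and (7) give

$$f_m(j)\le\mathbb Ef_0(J)+m\varepsilon'+20\Lambda\sqrt m\,\eta',$$

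where $J$ is the final index.

On $\Omega$, the particle leaves level $t_0=1$ with $l=Z\in[0,1)$, so that $l=0$. The last descent does not change $l$. Therefore $J=sN$, and $0\le s\le23\Lambda\sqrt m$ by the choice of $s_0$. Using (7) at $t=0$, we obtain $f_0(J)\le23\Lambda\sqrt m\,\eta'$ on $\Omega$. Off $\Omega$ we use $f_0\le R$. □

**Lemma 4** *Let $X$ be uniformly convex and let $T$ satisfy (3) and (4). Let $m\ge2$ be the least power of $2$ with $m^{3/2}\ge H$, and put*

$$\theta=10^{-5}K^{-3/2}m^{-1/2},\qquad\Delta=2\tau^2\delta_X(\tau\theta/8),\qquad\lambda=1-\Delta/4.$$

*Suppose that every $n\ge N$ is $\tau$-admissible, that $r>0$ and $d(x_N)\le r$, and that $\varepsilon:=4\nu_Nr+\mu_N\le\Delta r/32$. Then $\|x_{N+t}-x_N\|\le4r$ for $0\le t\le m$, and $d(x_{N+k})\le\lambda^kr$ for some $k\in\{1,\dots,m\}$.*

*Proof:* By increasing $r$ slightly and passing to the limit, we may assume that $\|x_N-p\|\le r$ for some $p\in F$. Since $\Delta\le\tau\theta^2$, we have

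$$m\Delta\le10^{-10}K^{-3},\qquad\varepsilon\le\tau\theta r/2,\qquad3m\varepsilon\le r/(10K).$$

By (3), inequality (5) holds for every $n\ge N$. By Lemma 2, all the points in steps $N,\dots,N+m-1$ lie in $B(p,2r)$. This proves the first claim.

Call $t$ *long* if $\eta_{N+t}>\theta r$. Consider the blocks of integers $\{0\},\{1\},[2,4),\dots,[m/2,m)$.

*Case 1: some block consists of long indices.* Let $k-1$ be its largest element. At least half of $0,\dots,k-1$ are long, so Lemma 2 gives

$$\|x_{N+k}-p\|\le(1-\Delta)^{k/2}r+4k\varepsilon\le\big((1-\Delta/2)^k+k\Delta/8\big)r\le\lambda^kr.$$

The last inequality uses the mean value theorem and $(1-\Delta/2)^{k-1}\ge1/2$.

*Case 2: every block contains an index that is not long.* Put $u_j=T^jx_N$ and $I=\{0\}\cup\{N,N+1,\dots\}$. For $j\in I$ we have $u_j\in B(p,2r)$. For $v\in C\cap B(p,2r)$ and $j\in\mathbb Z$, define

$$\phi_v(j)=\|v-u_j\|\quad(j\in I),\qquad\phi_v(j)=4r\quad(j\notin I).$$

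Then $\phi_v(j)$ is convex and $1$-Lipschitz in $v$, and it is at most $4r$. If $n\ge N$ and both $v$ and $T^nv$ lie in $C\cap B(p,2r)$, then

$$\phi_{T^nv}(j)\le\phi_v(j-n)+\varepsilon.\tag{8}$$

Indeed, this is (5) when $j-n\in I$, and it is trivial otherwise.

Put $f_t=\phi_{x_{N+t}}$, and let the $\xi_t$ be independent with $\mathbb P(\xi_t=k)=\pi_{N+t,k}$. Applying convexity and (8) to the three lines of (1) gives (6) with $\varepsilon'=3\varepsilon$. If $t$ is not long, then (8) also gives (7) with $\eta'=2\theta r$. We apply Lemma 3 with $R=4r$ and $\Lambda=100\sqrt K$. It yields $j_0\ge N$ such that

$$\|x_{N+m}-u_j\|\le(0.1+0.086+0.048)\frac rK\le\frac r{4K}\qquad(j_0\le j\le j_0+H).$$

By (4), $d(u_{j_0})\le r/2$. Hence $d(x_{N+m})\le3r/4\le\lambda^mr$. □

**Lemma 5** *Let $P$ be a symbol, and let $\mathcal M(P)=\exp\int_0^1\log|P(e^{2\pi it})|\,dt$ be its Mahler measure. Then*

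$$P(0)\le\mathcal M(P)=\limsup_q\rho_q(P)\le\rho(P).$$

*If $|w|=1$, $w\ne1$ and $\sigma>\rho(P)$, there is $D$ such that $\prod_{n=N}^{N+k-1}|P(w^n)|\le D\sigma^k$ for all $N$ and $k$.*

*Proof:* Let $\pi_*$ be the leading coefficient of $P$, and let $u_i$ be its zeros. Jensen's formula gives $\mathcal M(P)=\pi_*\prod_i\max(1,|u_i|)\ge P(0)$. Moreover,

$$\rho_q(P)^q=\pi_*^q\prod_i|1-u_i^q|.\tag{9}$$

The product of the factors with $|u_i|=1$ is almost periodic in $q$. It is nonzero at $q=1$, because $P(1)=1$. So it exceeds a fixed positive number infinitely often, and $\limsup_q\rho_q(P)=\mathcal M(P)$.

If $w$ is a root of unity, the last claim follows from periodicity. Otherwise, averages of a continuous function over $w^N,\dots,w^{N+k-1}$ converge to its integral over the circle, uniformly in $N$. Apply this to $\log\max(|P|,t)$, with $t>0$ so small that its integral is less than $\log\sigma$. □

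We can now prove the convergence theorems. In the first two, $\varepsilon_0>0$ denotes an absolute constant.

**Theorem 1** *Let $X$ be uniformly convex. Let $T:C\to C$ be continuous and total asymptotically nonexpansive, with $\zeta(r)\le M^*r$ and $\bar\mu:=\limsup_n\mu_n^{1/n}<1$. Suppose that $T$ satisfies the $(K,H)$-error bound and that all large $n$ are $\tau$-admissible. Then the sequence defined by Algorithm 1 converges strongly to some $p\in F$, and*

$$\limsup_n\|x_n-p\|^{1/n}\le\max\Big\{\bar\mu,\ 1-\tfrac12\tau^2\delta_X\big(\varepsilon_0\tau K^{-3/2}H^{-1/3}\big)\Big\}.$$

*No summability of $\{\nu_n\}$ is required.*

*Proof:* Use (3) and the notation of Lemma 4, and fix $\lambda_1$ with $\max(\lambda,\bar\mu)<\lambda_1<1$. Choose $N_0$ such that $4\nu_{N_0}\le\Delta/64$ and every $n\ge N_0$ is $\tau$-admissible. Choose $M>0$ such that $d(x_{N_0})\le M\lambda_1^{N_0}$ and $\mu_n\le M\lambda_1^n\Delta/64$ for all $n$.

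Apply Lemma 4 repeatedly, with $r=M\lambda_1^N$. We obtain indices $N_0<N_1<\cdots$, with gaps at most $m$, such that

$$d(x_{N_i})\le M\lambda_1^{N_i},\qquad\|x_n-x_{N_i}\|\le4M\lambda_1^{N_i}\quad(N_i\le n\le N_{i+1}).$$

So $\{x_n\}$ has a limit $p$, with $d(p)=0$ and $\|x_n-p\|=O(\lambda_1^n)$. Since $T$ is continuous, $F$ is closed and $p\in F$. The stated bound follows from $m\le2H^{2/3}$. □

**Theorem 2** *Let $X$ be uniformly convex, let $T:C\to C$ be nonexpansive and satisfy (2), and let every $n$ be $\tau$-admissible. Then the sequence defined by Algorithm 1 converges strongly to some $p\in F$, and for all $n\ge1$,*

$$\|x_n-p\|\le3\,d(x_1)\exp\Big(-\tfrac12\tau^2\,n\,\delta_X\big(\varepsilon_0\tau\kappa^{-1/3}\big)\Big).$$

*In a Hilbert space, this is at most $3\,d(x_1)\exp(-\varepsilon_0^2\tau^4n\kappa^{-2/3}/16)$.*

*Proof:* We may assume that $d(x_1)>0$. By Lemma 1, Lemma 4 applies with $K=8$, $H\le3\kappa$ and $\mu_n=\nu_n=0$. It gives indices $1=N_0<N_1<\cdots$, with gaps at most $m$, such that $d(x_{N_i})\le\lambda^{N_i-1}d(x_1)$.

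The distance from $x_n$ to each fixed point is nonincreasing. Hence $d(x_n)\le\lambda^{n-m}d(x_1)\le\frac43\lambda^nd(x_1)$, and $\|x_k-x_n\|\le2d(x_n)$ for $k\ge n$. Let $k\to\infty$. □

**Remark 2** In Hilbert spaces, no choice of parameters improves the power of $\kappa$. Let $T$ be the rotation of the plane through the angle $\omega\in(0,\pi)$ with $2\sin(\omega/2)=1/\kappa$, so that (2) holds. Since

$$|P_k(e^{i\varphi})|\ge\operatorname{Re}\big(e^{-3i\varphi/2}P_k(e^{i\varphi})\big)\ge1-9\varphi^2/8,$$

we get $\|x_n\|\ge(1-n^3\kappa^{-2})\|x_1\|$. So halving the error takes at least $(\kappa^2/2)^{1/3}$ steps.

The gain also survives when every evaluation of $T$ is counted. For fixed $\tau$ in a Hilbert space, (1) reduces the error by a factor $t$ in $O(\kappa^{4/3}\log^2(1/t))$ evaluations. Mann's iteration needs order $\kappa^2\log(1/t)$ on the same rotation. Restarting Halpern's iteration, with the estimate of [20], needs only $O(\kappa\log(1/t))$, so we do not claim that (1) is optimal among all methods.

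A rotation delays the scheme only for a while, as Theorem 4 will show. A nonlinear mapping can delay it at every scale.

**Theorem 3** *There is an absolute constant $M$ with the following property. For every sufficiently large $\kappa$, there is a nonexpansive mapping $T$ of the Euclidean plane $\mathbb C$ that satisfies (2) with $F=\{0\}$, and for which*

$$\liminf_n|x_n|^{1/n}\ge\exp\big(-M(\kappa^{-1}\log\kappa)^{2/3}\big)$$

*whenever $|x_1|\ge1$ and $\alpha_n+\beta_n+\gamma_n\le1/4$ for all $n$. Moreover, $Tx=e^{2i/\kappa}x+O(|x|/\log(1/|x|))$ as $x\to0$.*

*Proof:* Put

$$\omega=2/\kappa,\qquad m=\lceil(\kappa^2\log\kappa)^{1/3}\rceil,\qquad\chi=(2m\omega)^2,\qquad Q=600\chi^{-1}e^{22m\chi}.$$

Then $\chi$ is of order $(\kappa^{-1}\log\kappa)^{2/3}$, and we take $\kappa$ so large that $\chi\le1/100$.

Let $N_j=jm$, and fix $j_0$ with $N_{j_0}\ge\pi\kappa\ge33$. For $j\ge j_0$, let $\omega_j$ be the least multiple of $2\pi/N_j$ that is at least $\omega$. Then $\omega\le\omega_j\le2\omega$ and $|\omega_j-\omega_{j+1}|\le2\pi/N_j$. Put $s_j=2^{-N_{j_0}}Q^{j_0-1-j}$.

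Let $h$ be the Lipschitz function on $[0,\infty)$ with $h(0)=0$, with $h'=33/N_j$ on $(s_j,3s_j)$ for $j\ge j_0$, and with $h'=0$ elsewhere. Let $\psi$ be the continuous function on $(0,\infty)$ that equals $\omega_{j_0}$ on $[3s_{j_0},\infty)$, equals $\omega_j$ on $[3s_j,2s_{j-1}]$ for $j>j_0$, and is affine on each $[2s_j,3s_j]$. Define $T0=0$ and

$$T(re^{i\varphi})=(r-h(r))\,e^{i(\varphi+\psi(r))}.$$

In polar frames, the derivative of $T$ is

$$\begin{pmatrix}u&0\\ b&v\end{pmatrix},\qquad u=1-h',\quad v=1-h/r,\quad b=(r-h)\psi'.$$

Here $u,v\in[0,1]$, so this matrix has norm at most $1$ if $b^2\le(1-u^2)(1-v^2)$. It is enough that $(r\psi')^2\le h'h/r$. This is trivial where $\psi'=0$. On $(2s_j,3s_j)$ it follows from $(6\pi)^2\le33^2/3$. As $T$ is continuous and piecewise smooth away from $0$, it is nonexpansive.

Next, $|x-Tx|\ge|x|\sin\omega\ge|x|/\kappa$, which gives $F=\{0\}$ and (2). For $j\ge j_0$ and $r\le s_{j-1}$ we have

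$$h(r)\le132s_j/N_j,\qquad|\psi(r)-\omega|\le2\pi/N_j.\tag{10}$$

This proves the expansion at $0$, since $N_j$ is comparable to $\log(1/r)$ on $[s_j,s_{j-1}]$.

Put $r_n=|x_n|$. The restriction on the parameters gives $r_n/2\le r_{n+1}\le r_n$. We claim that, for $j\ge j_0$,

$$N_j\le n<N_{j+1}\ \text{ and }\ 300s_j/\chi\le r_n\le s_{j-1}\quad\Longrightarrow\quad r_{n+1}\ge e^{-22\chi}r_n.\tag{11}$$

Let $r_n/2\le|v|\le r_n$. By (10), $n$ applications of $T$ reduce $|v|$ by at most $264s_j\le\chi r_n$. The orbit therefore stays where $\psi=\omega_j$. Since $N_j\omega_j\in2\pi\mathbb Z$, the ratio $T^nv/v$ has modulus in $[1-2\chi,1]$ and argument in $[0,\sqrt\chi]$. A product of at most three such numbers has real part at least $1-11\chi>1/2$. Applying this to the three lines of (1) in turn gives $r_{n+1}\ge(1-11\chi)r_n$, and (11) follows.

We now show by induction that $r_{N_j}\ge s_{j-1}/2$. This holds for $j=j_0$, because $r_1\ge1$. Assume it for $j$. If $r_{N_{j+1}}>s_{j-1}$, there is nothing to prove. Otherwise, let $n_0$ be the first index in $[N_j,N_{j+1}]$ with $r_{n_0}\le s_{j-1}$. Then $r_{n_0}\ge s_{j-1}/2$. Repeated use of (11) gives

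$$r_n\ge e^{-22\chi(n-n_0)}s_{j-1}/2\ge300s_j/\chi\qquad(n_0\le n\le N_{j+1}),$$

which completes the induction.

Thus $\liminf_nr_n^{1/n}\ge Q^{-1/m}$. Finally, $m^{-1}\log Q=22\chi+m^{-1}\log(600/\chi)$, which is $O((\kappa^{-1}\log\kappa)^{2/3})$. □

We do not know whether the logarithm in Theorem 3 can be removed, or whether Theorem 2 is sharp outside Hilbert spaces. The next theorem shows that slightly more smoothness than in Theorem 3 removes all dependence on $\kappa$.

**Theorem 4** *Let $X$ be any Banach space, and let the parameters in Algorithm 1 be constant, with symbol $P$. Suppose that $p\in F$ and $\limsup_n\|x_n-p\|^{1/n}<1$. Suppose also that there is a compact linear operator $A$ on $X$, with $\sup_n\|A^n\|<\infty$, such that*

$$\|Tx-p-A(x-p)\|=o\Big(\frac{\|x-p\|}{\log(1/\|x-p\|)}\Big)\qquad(x\to p,\ x\in C).\tag{12}$$

*Then $\limsup_n\|x_n-p\|^{1/n}\le\rho(P)$. No smaller bound holds for all plane rotations.*

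*Proof:* We may assume that $p=0$ and $\rho(P)<1$. Put $r_n=\|x_n\|$ and $L=\sup_{n\ge0}\|A^n\|$, and choose $\lambda_2\in(\rho(P),1)$ with $r_n=o(\lambda_2^n)$.

By (12), there are $\epsilon_n\to0$ such that $\|Tv-Av\|\le\epsilon_n\|v\|/n$ for large $n$ and all $v\in C$ with $\|v\|\le2L\lambda_2^n$. We use the identity

$$T^kv-A^kv=\sum_{i<k}A^{k-1-i}(T-A)(T^iv).$$

For large $n$ and $\|v\|\le\lambda_2^n$, induction on $k\le n$ gives $\|T^kv\|\le2L\|v\|$ and $\|T^kv-A^kv\|\le2L^2\epsilon_n\|v\|$. Applying this to $x_n$, $z_n$ and $y_n$ in turn, we get

$$x_{n+1}=P(A^n)x_n+o(r_n).$$

Complexify $X$. Since $A$ is compact and power bounded, its spectrum on the unit circle consists of finitely many semisimple eigenvalues. Let $E$ be the spectral projection for $1$, which may be zero. Let $E_i$ be the projections for the other unimodular eigenvalues $w_i$, and let $E'$ be the complementary projection. Since $\|A^nE'\|\to0$, we have, up to errors $o(r_n)$,

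$$Ex_{n+1}=Ex_n,\qquad E_ix_{n+1}=P(w_i^n)E_ix_n,\qquad E'x_{n+1}=P(0)E'x_n.$$

Fix $\rho(P)<\sigma<\lambda_1<\lambda_2$. Sum the first relation from $n$ to infinity, and solve the others forwards from $N$ using Lemma 5. For $n\ge N$ this gives

$$r_n\le Dr_N\sigma^{n-N}+(\mathcal Kr)_n,\qquad(\mathcal Kr)_n=\epsilon\sum_{N\le k<n}\sigma^{n-1-k}r_k+\epsilon\sum_{k\ge n}r_k,$$

where $D$ is independent of $N$, and $\epsilon\to0$ as $N\to\infty$.

For $\sigma<t<1$, the positive operator $\mathcal K$ multiplies the sequence $\{t^n\}$ by at most $\epsilon((t-\sigma)^{-1}+(1-t)^{-1})$. Choose $N$ so that this is at most $1/2$ for both $t=\lambda_1$ and $t=\lambda_2$. Now iterate the inequality. The remainder $\mathcal K^kr$ tends to zero pointwise, because $r_n=O(\lambda_2^n)$. We obtain $r_n\le2Dr_N\lambda_1^{n-N}$, and $\lambda_1>\rho(P)$ can be taken arbitrarily close to $\rho(P)$.

For a rotation of order $q\ge2$ and $x_1\ne0$, we have $\lim_n|x_n|^{1/n}=\rho_q(P)$. This proves the last claim. □

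**Remark 3** Theorem 1 supplies the linear convergence assumed in Theorem 4. The hypotheses on $A$ hold if $T$ is completely continuous, uniformly $L$-Lipschitzian, and has a Hölder continuous derivative near an interior limit point $p$.

For $\tau$-admissible constant parameters, Lemma 2 applied to rotations gives $|P(w)|<1$ for unimodular $w\ne1$. So $\rho(P)<1$ by Lemma 5. Theorems 2 and 3, with $\kappa$ large, then show that $o$ cannot be replaced by $O$ in (12).

A scheme that applies $T^n$ at most $s$ times per step has a symbol of degree at most $s$. Let $\rho^{(s)}$ be the infimum of $\rho(P)$ over such symbols.

**Corollary 1** *We have $\rho^{(1)}=4^{-1/3}$, $\ 0.344<\rho^{(2)}<0.345$, and $\rho^{(3)}<0.18$. In particular,*

$$(\rho^{(3)})^{1/3}<(\rho^{(2)})^{1/2}<\rho^{(1)}.$$

*Proof:* Replacing $P$ by $\frac12(P(w)+w^sP(1/w))$ does not increase $|P|$ on the unit circle. For $s=1$ this leaves $U(w)=(1+w)/2$. Here $\rho_q(U)$ is $0$ for even $q$ and $2^{1/q-1}$ for odd $q$, so $\rho^{(1)}=4^{-1/3}$.

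For $s=2$ it leaves $V_t(w)=t+(1-2t)w+tw^2$, with $0\le t\le1/2$. Since $|V_t(e^{i\varphi})|=|1-4t\sin^2(\varphi/2)|$, the values of $\rho_q(V_t)^q$ for $q=2,3,4,5,7$ are respectively

$$|1-4t|,\quad(1-3t)^2,\quad|1-4t|(1-2t)^2,\quad(1-5t+5t^2)^2,\quad(1-7t+14t^2-7t^3)^2.$$

Use $q=3$ for $t\le0.266$, $q=4$ for $0.266\le t\le0.28$, and $q=2$ for $t\ge0.28$. This gives $\rho^{(2)}>0.344$.

For $t\ge1/4$ the zeros of $V_t$ are unimodular, so (9) gives $\rho_q(V_t)\le4^{1/q}t$. Take $t=0.266$, and use this bound for $q\ge6$ and the displayed values for $q\le5$. We get $\rho(V_t)<0.345$. This symbol arises from $\alpha_n=\gamma_n=0$, $\beta_n=0.734$ and $a_n=0.266/0.734$.

Finally, take $P=UV_t$ with $t=0.284$. It arises from $\beta_n=\gamma_n=c_n=0$, $\alpha_n=0.858$, $b_n=0.5/0.858$ and $a_n=0.284$. Then $\rho_q(P)=0$ for even $q$. The displayed values give $\rho_q(P)<0.18$ for $q=3,5,7$. For $q\ge9$, (9) gives $\rho_q(P)\le0.142\cdot8^{1/q}<0.18$, with the right side at most $0.179$. □
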